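\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\mat}[1]{\mathbf{#1}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Two Uniform Numbers Are Enough:\\
Simplifying the Range Law for Positive Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph filter that averages over neighbors $T$ times can reach $T$ hops, but most of its influence may stay much closer.
Bianchi showed that, on graphs of walk dimension $d_w$, a positive diffusion of typical depth $m$ stopped after $T$ updates has range of order $\min\{m,T\}^{1/d_w}$.
We give a simpler proof of this theorem, with the same hypotheses and all of its conclusions.
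We generate the depth and the distance traveled from two uniform numbers, shared by all graphs, scales, and update budgets.
Once these numbers are fixed, the range law follows by substituting one hypothesis into the other, and no estimate of a mixture distribution is needed.
The same construction bounds the error caused by stopping early and gives the limiting constant for restart diffusion on the path.
\end{abstract}

\section{Introduction}

Many graph neural networks (GNNs) move information by repeated averaging with nonnegative weights.
Their output is then an average over random walks, and a walk usually ends much closer to its start than its length would allow.
\citet{bianchi2026} quantified the resulting cost: under ordinary diffusion, the number of updates must grow as the square of the desired range.
The formal statement, Theorem~3 in Appendix~F.4 of that paper, supports its main theoretical claim and is the subject of this note.

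The theorem combines two hypotheses: the depth is about $m$, and a walk of depth $t$ travels about $t^{1/d_w}$ hops.
One would like to substitute the first into the second.
However, both hold only outside exceptional events, and the second says nothing about very short or very long walks.
The original proof therefore balances the exceptional probability against two auxiliary quantile levels and estimates the mixture distribution once from each side.

We instead choose a probability space on which both hypotheses hold \emph{at every point}.
The substitution is then valid as written.

The note provides:
\begin{enumerate}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{One representation for ideal and finite diffusions.}
Every distance profile in question is the law of an explicit function on the unit square.
\item \textbf{A simpler proof of the complete theorem.}
One substitution gives the lower and upper range bounds, for the ideal and the capped operator, uniformly over nodes and graphs.
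The only limit theorem used is bounded convergence.
\item \textbf{Limiting constants by the same argument.}
For restart diffusion on the path, substituting limits in place of orders gives the asymptotic range when $T$ is proportional to $m$.
\end{enumerate}

\section{From Random Walks to Points of a Square}
\label{sec:framework}

The definitions and both assumptions below are those of \citet{bianchi2026}.

\paragraph{Profiles and range.}
Consider a family of graphs with shortest-path distance $d$.
Each comes with a nonnegative row-stochastic matrix $\mat P$ such that $P_{vu}=0$ if $d(u,v)>1$.
Choose an output node $v$, which we omit from the notation.
For a convex combination $\mat K$ of powers of $\mat P$ and a level $q\in(0,1)$, the \emph{distance profile} and the \emph{range} are
\[
p_{\mat K}(r)=\sum_{u:\,d(u,v)=r}K_{vu},
\qquad
R_q(\mat K)=\min\Big\{r:\sum_{j=0}^{r}p_{\mat K}(j)\geq q\Big\}.
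\]
By this definition, any random variable $D$ with law $p_{\mat K}$ satisfies
\begin{equation}
\Pr\big(D\leq R_q(\mat K)\big)\geq q,
\qquad
\Pr\big(D\geq R_q(\mat K)\big)\geq 1-q.
\label{eq:quantile}
\end{equation}
We compare profiles in total variation, $\norm{p-p'}_{\mathrm{TV}}=\frac12\sum_r|p(r)-p'(r)|=\sup_A|p(A)-p'(A)|$.

\paragraph{Quantile transport.}
Write $Q_q(t)=R_q(\mat P^t)$ for the range of a walk of exactly $t$ steps.
It is nondecreasing in $q$ and at most $t$.
Let $d_w\geq1$ be the walk dimension and put $\gamma=1/d_w$.
Each graph has a horizon $h\in(0,\infty]$, which is infinite for infinite graphs.
We assume that every $q\in(0,1)$ has constants $0<c_q\leq C_q<\infty$ and $t_q<\infty$, shared by all graphs and output nodes under consideration, with
\begin{equation}
c_qt^\gamma\leq Q_q(t)\leq C_qt^\gamma
\qquad\text{for all integers } t_q\leq t\leq h.
\label{eq:transport}
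\end{equation}

\paragraph{Characteristic depth.}
The depth $N_m$ is a nonnegative random integer, independent of the walk.
We assume that every $\eta\in(0,1)$ has constants $0<a_\eta\leq b_\eta<\infty$ with
\begin{equation}
\Pr(a_\eta m\leq N_m\leq b_\eta m)\geq1-\eta
\qquad\text{for all large } m.
\label{eq:scale}
\end{equation}
For an update budget $T\in\{0,1,\ldots\}\cup\{\infty\}$, and with $\wedge$ denoting the minimum, set
\[
\mat K_{m,T}=\mathbb E\big[\mat P^{N_m\wedge T}\big],
\qquad
s=m\wedge T.
\]
The \emph{ideal operator} $\mat K_m$ is the case $T=\infty$, and a finite $T$ gives a \emph{capped operator}.

\paragraph{The unit square.}
Our probability space is $(0,1)^2$, with area as probability.
At a point $(x,y)$, define
\begin{equation}
n_m(y)=\min\{j:\Pr(N_m\leq j)\geq y\},
\qquad
D_{m,T}(x,y)=Q_x\big(n_m(y)\wedge T\big).
\label{eq:square}
\end{equation}
The coordinate $y$ selects a percentile of the depth, and $x$ selects a percentile of the distance traveled at that depth.

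\section{Why the Range Law Is a Substitution}
\label{sec:theory}

We first record two properties of Equation~\eqref{eq:square}, then state the theorem and specialize it to restart diffusion.
Appendix~\ref{app:proofs} contains all proofs.

\subsection{Fixing two percentiles removes the randomness}

\begin{proposition}[Representation on the square]
\label{prop:square}
The function $n_m$ has the law of $N_m$, and $D_{m,T}$ has law $p_{\mat K_{m,T}}$.
For each fixed $y\in(0,1)$, Equation~\eqref{eq:scale} gives $n_m(y)=\Theta(m)$ as $m\to\infty$.
\end{proposition}

The choice of probability space matters.
Along a trajectory $Z_t$ of simple random walk on $\mathbb Z$, the ratio $|Z_t|/\sqrt t$ almost surely has lower limit $0$ and upper limit $\infty$.
The square-root law thus fails on almost every trajectory.
In contrast, $Q_x(t)=\Theta(\sqrt t)$ for every $x$.
Range depends only on the law of the endpoint distance, so we are free to use the second description.

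\subsection{The two assumptions compose at every point}

\begin{theorem}[Range of positive diffusion; \citealp{bianchi2026}, Theorem~3]
\label{thm:range}
Assume Equations~\eqref{eq:transport} and~\eqref{eq:scale}, and fix $q\in(0,1)$.
The following hold with constants independent of the graph, the output node, $m$, and $T$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=2pt]
\item There is a constant $k\geq1$ such that $s^\gamma/k\leq R_q(\mat K_{m,T})\leq ks^\gamma$ whenever $k\leq s\leq h/k$.
In particular, as $m\wedge T\to\infty$ with $m/h\to0$,
\[
R_q(\mat K_m)=\Theta\big(m^{1/d_w}\big),
\qquad
R_q(\mat K_{m,T})=\Theta\big(\min\{m,T\}^{1/d_w}\big).
\]
\item Let $\mat L_T=\sum_{t=0}^Tw_t\mat P^t$, with $T$ finite and nonnegative weights summing to one.
If $T\leq h$, then $R_q(\mat L_T)\leq\max\{t_q,C_qT^\gamma\}$, which is $O(T^{1/d_w})$ as $T\to\infty$.
\item Let $m\to\infty$ with $m/h\to0$, and fix $\kappa>0$.
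If $\mat K_{m,T}$, or any other mixture $\mat L_T$, has range at least $\kappa R_q(\mat K_m)$ at level $q$, then $T=\Omega(m)$.
Conversely, $T=\Theta(m)$ gives $R_q(\mat K_{m,T})=\Theta(R_q(\mat K_m))$.
\item For all $m$ and $T$, we have $\norm{p_{\mat K_{m,T}}-p_{\mat K_m}}_{\mathrm{TV}}\leq\Pr(N_m>T)$.
If $\Pr(N_m>T)\leq\varepsilon<\min\{q,1-q\}$, then
\[
R_{q-\varepsilon}(\mat K_m)\leq R_q(\mat K_{m,T})\leq R_{q+\varepsilon}(\mat K_m).
\]
\end{enumerate}
\end{theorem}

Part~(a) is the core of the theorem.
It rests on the following chain, valid at each fixed point $(x,y)$ when $s\to\infty$ and $s/h\to0$:
\[
n_m(y)=\Theta(m)
\quad\Longrightarrow\quad
n_m(y)\wedge T=\Theta(s)
\quad\Longrightarrow\quad
D_{m,T}(x,y)=\Theta(s^\gamma).
\]
The constants depend on the point and may degenerate near the boundary of the square.
We never need to track them: by Equation~\eqref{eq:quantile}, a fixed share of the square lies on each side of the range, so the range cannot drift away from all points at once.

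\subsection{The same substitution gives limiting constants}

Restart diffusion applies $\mat H_{t+1}=\beta\mat P\mat H_t+(1-\beta)\mat X$ to $\mat H_0=\mat X$, where $0<\beta<1$.
After $T$ updates, its operator is $(1-\beta)\sum_{t<T}\beta^t\mat P^t+\beta^T\mat P^T$.
As observed by \citet{bianchi2026}, this equals $\mat K_{m,T}$ for $m=1/(1-\beta)$ and $\Pr(N_m=t)=(1-\beta)\beta^t$.

\begin{corollary}[Restart diffusion]
\label{cor:restart}
The geometric depth satisfies Equation~\eqref{eq:scale}, so Theorem~\ref{thm:range} applies under Equation~\eqref{eq:transport}, with profile error at most $\beta^{T+1}$.
For simple random walk on $\mathbb Z$, if $\beta\uparrow1$ and $T/m\to\tau\in(0,\infty]$, then $R_q(\mat K_{m,T})/\sqrt m$ converges to the $q$-quantile of
\[
|G|\sqrt{E\wedge\tau},
\]
where $G$ is standard normal and $E$ is an independent exponential variable of mean one.
\end{corollary}

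For $\tau=\infty$, this variable is exponential with mean $1/\sqrt2$.
The range is then asymptotic to $\sqrt{m/2}\,\log(1/(1-q))$, in agreement with Proposition~2 of \citet{bianchi2026}.
For finite $\tau$, the corollary determines the fraction of that range retained by about $\tau m$ updates.

\section{Related Work}

Random walks describe node influence in averaging GNNs~\citep{xu2018}, and restart diffusion is the propagation rule of PageRank-based models~\citep{klicpera2019}.
For implicit GNNs, \citet{liu2022} bound an effective range through the contraction rate of the iteration.
Theorem~\ref{thm:range} is due to \citet{bianchi2026}, whose proof is the only earlier one we know.
Our wording of it makes the uniformity and the bound in part~(b) explicit.

That proof is already elementary.
It selects levels $q_-<q<q_+$ and a tolerance $\eta$ satisfying $(1-\eta)q_-+\eta<q<(1-\eta)q_+$, and confines the depth to a window.
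It then builds a test radius from each end of the window and bounds the mixture distribution at each radius.
A coupling of trajectories is introduced afterwards for the total-variation bound.
We put a different coupling first and let it prove the range law as well.
This removes the auxiliary levels, the balancing inequalities, the test radii, and both mixture estimates.
In exchange, we use inverse-transform sampling and bounded convergence, and obtain no value for the constant $k$.
The theorem does not require one, and Appendix~\ref{app:constants} shows how to recover it.
Parts~(b)--(d) follow the original ideas of averaging and coupling, carried out on the square.

Our tools are classical.
The idea of treating a randomly indexed sequence as a composition of ordinary functions goes back to \citet{dobrushin1955}.
Related transfer theorems were proved by \citet{gnedenko1969} and, in general form, by \citet{kern2016}; the limit in Corollary~\ref{cor:restart} is an instance of this principle.
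These theorems assume limit laws, which need not exist under Equations~\eqref{eq:transport} and~\eqref{eq:scale}.
Replacing statements in law by pointwise ones is the method of \citet{skorokhod1956}, and both quantile coupling and the coupling inequality appear in \citet{thorisson2000}.
For orders of magnitude, \citet[Proposition~1]{leskela2013} characterize tightness by stochastic domination, and \citet[Section~9]{janson2011} records that an almost sure $O$-bound implies one in probability.
The comparison of mixture and component quantiles behind part~(b) is also standard; see, e.g., \citet[Lemma~4.2]{zhang2021}.
Our contribution is to apply these ideas to the range theorem, whose transport assumption is already a pointwise statement about the quantile coupling.

\section{Conclusions}

The range law for positive diffusion is the composition of two scaling relations, one for depth and one for distance.
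Holding two percentiles fixed makes this composition exact, and the update budget enters only through a minimum.
The lower bound, the upper bound, and the cost of stopping early can then all be read from one function on the unit square.

\appendix
\section{Proofs and Explicit Constants}
\label{app:proofs}

Appendices~\ref{app:square} and~\ref{app:range} form the entire proof of Theorem~\ref{thm:range}.
The last two subsections are supplements.

\subsection{Proof of Proposition~\ref{prop:square}}
\label{app:square}

\begin{proof}
We have $n_m(y)\leq j$ exactly when $y\leq\Pr(N_m\leq j)$, so $n_m$ has the law of $N_m$.
In the same way, $x\mapsto Q_x(t)$ has law $p_{\mat P^t}$.
The coordinates are independent, so $D_{m,T}$ has law $\sum_t\Pr(N_m\wedge T=t)\,p_{\mat P^t}=p_{\mat K_{m,T}}$.
For $\eta<\min\{y,1-y\}$ and large $m$, Equation~\eqref{eq:scale} gives $\Pr(N_m<a_\eta m)<y<\Pr(N_m\leq b_\eta m)$, and hence $a_\eta m\leq n_m(y)\leq b_\eta m$.
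\end{proof}

\subsection{Proof of Theorem~\ref{thm:range}}
\label{app:range}

\begin{proof}
(a) Write $R=R_q(\mat K_{m,T})$ and $D=D_{m,T}$.
If no $k$ works, there is a sequence of graphs, nodes, and pairs $(m,T)$ along which $s\to\infty$, $s/h\to0$, and $R/s^\gamma$ tends to $0$ or to $\infty$.

Fix $(x,y)$.
Since $n_m(y)=\Theta(m)$, the depth $t=n_m(y)\wedge T$ is $\Theta(s)$, so it eventually lies in $[t_x,h]$.
Equation~\eqref{eq:transport} then gives $D(x,y)=Q_x(t)=\Theta(s^\gamma)$.

Thus, if $R/s^\gamma\to0$, every point eventually satisfies $D>R$; if $R/s^\gamma\to\infty$, every point eventually satisfies $D<R$.
By bounded convergence, $\Pr(D\leq R)\to0$ or $\Pr(D\geq R)\to0$.
Either contradicts Equation~\eqref{eq:quantile}.

\smallskip
(b) Put $r=\max\{t_q,C_qT^\gamma\}$.
Every $t\leq T$ has $Q_q(t)\leq r$, by $Q_q(t)\leq t$ if $t<t_q$ and by Equation~\eqref{eq:transport} otherwise.
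Each $p_{\mat P^t}$ therefore gives $[0,r]$ mass at least $q$, and so does their weighted average.

\smallskip
(c) For the first claim we may assume $T<m$, so that eventually $T\leq h$.
Parts~(a) and~(b) give $\kappa m^\gamma/k\leq\max\{t_q,C_qT^\gamma\}$, and hence $T=\Omega(m)$.
The second claim is part~(a) with $s=\Theta(m)$.

\smallskip
(d) The functions $D_{m,T}$ and $D_{m,\infty}$ coincide wherever $n_m(y)\leq T$.
Hence $|p_{\mat K_{m,T}}(A)-p_{\mat K_m}(A)|\leq\Pr(N_m>T)$ for every set $A$ of distances.
Taking $A=[0,R_q(\mat K_{m,T})]$ gives the left range inequality, and taking $A=[0,R_{q+\varepsilon}(\mat K_m)]$ gives the right one.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:restart}}

\begin{proof}
From $\Pr(N_m>j)=\beta^{j+1}$ we obtain
\[
n_m(y)=\left\lceil\frac{\log(1-y)}{\log\beta}\right\rceil-1,
\qquad
\frac{n_m(y)}{m}\longrightarrow-\log(1-y)\in(0,\infty).
\]
The depth lies between $n_m(\eta/2)$ and $n_m(1-\eta/2)$ with probability at least $1-\eta$, which proves Equation~\eqref{eq:scale}.

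For the path, recall that convergence in law on $[0,\infty)$ implies convergence of all quantiles if the limit has no atoms and a strictly increasing distribution function.
The central limit theorem therefore gives $Q_x(t)/\sqrt t\to\xi(x)$, the $x$-quantile of $|G|$.
Substituting into Equation~\eqref{eq:square} yields, at every point,
\[
\frac{D_{m,T}(x,y)}{\sqrt m}\longrightarrow\xi(x)\sqrt{\big(-\log(1-y)\big)\wedge\tau}.
\]
The limit has the law of $|G|\sqrt{E\wedge\tau}$.
As a scale mixture of half-normal laws, it has a positive density on $(0,\infty)$, so the quantiles converge.
\end{proof}

\subsection{Explicit constants}
\label{app:constants}

Numerical constants of the kind found in the original proof can be recovered by bringing back its window of depths.
Put $\eta=\min\{q,1-q\}/4$, $a=\min\{a_\eta,1\}$, and $b=\max\{b_\eta,1\}$.
Suppose that $m$ is large enough for Equation~\eqref{eq:scale}, that $as\geq\max\{t_\eta,t_{1-\eta}\}$, and that $bs\leq h$.
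On the rectangle where $\eta\leq x\leq1-\eta$ and $am\leq n_m(y)\leq bm$, Equation~\eqref{eq:transport} and monotonicity in $x$ place $D_{m,T}$ between $c_\eta(as)^\gamma$ and $C_{1-\eta}(bs)^\gamma$.
The rectangle has area at least $1-3\eta>\max\{q,1-q\}$, so it meets both events in Equation~\eqref{eq:quantile}.
Therefore
\[
c_\eta(as)^\gamma\leq R_q(\mat K_{m,T})\leq C_{1-\eta}(bs)^\gamma.
\]

\end{document}
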